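# Competitive Privacy beyond Two RTOs: Conditions for the Optimality of One-Round Gaussian Coding in One-Factor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sankar, Kar, Tandon and Poor showed that two regional transmission organizations (RTOs) estimating Gaussian states can minimize rate and privacy leakage together in one round of communication. We study $M$ RTOs that may broadcast interactively for any number of rounds. For the symmetric network of Sankar and Poor, we determine the minimum rate and the leakage at that rate. Under explicit sufficient conditions, we also determine the whole rate-distortion-leakage region for equal requirements at all RTOs. For the leakage of individual states, the condition covers sufficiently weak coupling, and sufficiently large networks with a fixed quantizer and coupling gain other than one. For the joint leakage of the other RTOs' states, it covers every gain up to $1/(1+\sqrt{M-1})$. Some condition is necessary for individual states: for each $M\ge6$ there are networks in which minimum rate and minimum leakage are incompatible. The converses for rate and individual leakage are proved, under corresponding conditions, for asymmetric networks with one common factor, and they contain the two-RTO theorem.

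## I. Introduction

The measurements of an RTO depend on the states of its neighbors. Sharing them improves state estimates, but also discloses information to competitors. Sankar, Kar, Tandon and Poor [1] named this conflict *competitive privacy*. For two RTOs, they proved that Wyner-Ziv coding minimizes both rate and leakage. Incentives for two agents were later studied in [2], and interactive two-agent mechanisms in [3].

*Many RTOs*: Larger networks were left open in [1]. Sankar and Poor [4] considered a symmetric $M$-agent model and gave inner and outer bounds. The bounds do not meet. For a fixed quantizer, their lower bound on the per-agent rate vanishes as $M$ grows, whereas their achievable rate does not.

*Rate vs. Leakage*: The rate problem is related to the Gaussian CEO problem. Our rate bound follows the established idea of conditioning on a hidden source [5], which extends to interacting encoders [6] and to artificially introduced sources [7]. CEO problems with an external eavesdropper appear in [8], [9]. Leakage of individual states to the legitimate decoders poses a different difficulty. With two RTOs, a single estimation error controls both distortion and leakage. With more, a protocol might reveal a useful sum of measurements while concealing its terms.

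*Contributions*: For the symmetric model with equal requirements, we find the minimum rate over all interactive broadcast protocols and show that every rate-optimal code has the same asymptotic leakage. We give sufficient conditions under which extra rate and interaction cannot reduce leakage, and thereby obtain the exact region under those conditions. We also show that without a condition, the simultaneous optimality found in [1] can fail. The main new tool is a dimension-free correlation inequality for the posterior distribution given a transcript (Lemma 8).

Section II describes the model, Section III states and proves the results, and Section IV concludes.

## II. Model and Metrics

### A. Model

Let $M\ge2$ and $N=M-1$. RTO $m$ observes $n$ i.i.d. samples of
$$Y_m=a_mX_m+\sum_{l=1}^Mb_lX_l+Z_m ,$$
where the $X_m\sim\mathcal N(0,1)$ and $Z_m\sim\mathcal N(0,\sigma_m^2)$ are independent and $\sigma_m^2>0$. We assume a *one-factor network*:
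$$\mathbb E[Y_jY_l]=\tau>0\quad(j\ne l),\qquad \nu_m\equiv\mathbb E[Y_m^2]-\tau>0 .$$
Every model in [1] has this form once both measurements are scaled to unit variance. For $M\ge3$, the assumption forces $a_mb_m$ to be constant in $m$, so that $\nu_m=a_m^2+\sigma_m^2$.

Using $Y=(Y_1,\dots,Y_M)$ and fresh randomness, construct $T\sim\mathcal N(0,\tau)$ so that $T,Y_1-T,\dots,Y_M-T$ are independent Gaussians. Linear regression gives
$$\mathbb E[X_m|Y]=\frac{a_m}{\nu_m}Y_m+c_m\mathbb E[T|Y],\qquad c_m\equiv\frac{b_m}\tau-\frac{a_m}{\nu_m}.\tag{1}$$
We assume $c_m\ne0$, since otherwise RTO $m$ gains nothing from communication.

The *symmetric network* with gain $g>0$ has $a_m=1-g$, $b_m=g$ and $\sigma_m^2=\sigma^2$. Then
$$\tau=2g+(M-2)g^2,\qquad\nu=(1-g)^2+\sigma^2 .$$
Up to scaling, this is the model of [4].

### B. Metrics

*Utility*: The distortion at RTO $m$ is $D_m=\frac1n\mathbb E|X_m^n-\hat X_m^n|^2$.

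*Privacy*: Let $J$ be the transcript, and let the subscript $-m$ denote all indices other than $m$. The *individual* and *joint* leakages at RTO $m$ are
$$L_{jm}=\tfrac1nI(X_j^n;J,Y_m^n)\quad(j\neq m),\qquad \Lambda_m=\tfrac1nI(X_{-m}^n;J,Y_m^n).$$
The first is the metric of [4]. Both reduce to that of [1] when $M=2$. Logarithms are natural.

### C. Communication Protocol

The RTOs broadcast in turn for any finite number of rounds. Each message belongs to a fixed finite set and depends on the sender's measurements, its private randomness and all earlier messages. The rate $R_m$ is $1/n$ times the sum of the log-cardinalities of the sets used by RTO $m$. The estimate $\hat X_m^n$ is a function of $(J,Y_m^n)$.

**Definition 1.** A tuple of rates, distortions and leakages is *achievable* if it bounds from above, componentwise, the limits superior of these quantities along some sequence of codes. In the symmetric network, $(R,D,L)$ denotes the requirements $R_m=R$, $D_m=D$ and $L_{jm}=L$ for all $j\ne m$. The triple $(R,D,\Lambda)$ is defined likewise.

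## III. Main Results

### A. Rate-Distortion-Leakage Tradeoff

Choose $\phi_j\in[0,1/\nu_j)$. Let $U_j$ be $Y_j$ plus independent Gaussian noise of variance $1/\phi_j-\nu_j$, with $U_j$ constant if $\phi_j=0$. Define
$$v_j=\frac{\nu_j}{1-\nu_j\phi_j},\qquad k_j=\frac{b_j}\tau-a_j\phi_j,\qquad \rho_m=\Big(\frac1\tau+\frac1{\nu_m}+\sum_{j\ne m}\phi_j\Big)^{-1}.$$
Gaussian conditioning gives $\operatorname{var}(T|U,Y_m)=\rho_m$ and
$$\begin{aligned}
D_m(\phi)&\equiv\operatorname{var}(X_m|U,Y_m)=1-a_m^2/\nu_m-b_m^2/\tau+\rho_mc_m^2,\\
P_{jm}&\equiv\operatorname{var}(X_j|U,Y_m)=1-a_j^2\phi_j-b_j^2/\tau+\rho_mk_j^2 .
\end{aligned}$$
Put $L_{jm}(\phi)=-\frac12\log P_{jm}$ and $\Lambda_m(\phi)=I(X_{-m};U,Y_m)$. Broadcasting increasingly fine quantizations of the $U_j$ approaches these distortions without exceeding these leakages.

When all $a_j\ne0$, define
$$t=\min_j\frac{a_j^2}{1+|a_jb_j|/\tau},\qquad \eta_m=\frac{\rho_m}{t}.$$
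Our condition for individual leakage is that all $a_j\ne0$ and
$$\eta_m(1+N\eta_m)^4\le 1/3000 .\tag{2}$$

**Theorem 2.** Consider a one-factor network, an index $m$, and an achievable tuple with $D_m\le D_m(\phi)$.

(a) If $v_j$ is the same for all $j\ne m$, then
$$\sum_{j\ne m}R_j\ge I(Y;U|Y_m).$$
If equality holds, the leakages at RTO $m$ converge to $L_{jm}(\phi)$ and $\Lambda_m(\phi)$ along every sequence of codes achieving the tuple.

(b) If $M=2$, then $L_{jm}\ge L_{jm}(\phi)$. If $M\ge3$ and (2) holds, then at any rates
$$\sum_{j\ne m}w_j\big(L_{jm}-L_{jm}(\phi)\big)\ge0,\qquad w_j=\frac{P_{jm}}{a_j^2+2\rho_ma_jk_j}>0 .$$

In the symmetric network, take all $\phi_j=\phi$ and drop the indices. As $\phi$ runs through $[0,1/\nu)$, $D(\phi)$ decreases through $(D_{\min},D_{\max}]$, where $D_{\min}=\operatorname{var}(X_m|Y)$ and $D_{\max}=\operatorname{var}(X_m|Y_m)$. With $p=1/\tau+1/\nu$, define
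$$\begin{aligned}
R^*&=\frac12\log\frac1{1-\nu\phi}+\frac1{2N}\log\Big(1+\frac{N\phi}p\Big),\\
L^*&=L(\phi)=-\frac12\log\big(1-a^2\phi-g^2/\tau+\rho k^2\big),\\
\Lambda^*&=\Lambda(\phi)=-\frac{N-1}2\log(1-a^2\phi)-\frac12\log\big(1-a^2\phi-Ng^2/\tau+N\rho k^2\big).
\end{aligned}$$

**Theorem 3.** In the symmetric network, let $D=D(\phi)\in(D_{\min},D_{\max}]$.

(a) The minimum rate is $R^*$. At this rate the minimum leakages are $L^*$ and $\Lambda^*$. One round of simultaneous broadcasts attains all three.

(b) If (2) holds, then $(R,D,L)$ is achievable if and only if $R\ge R^*$ and $L\ge L^*$.

(c) If
$$(M-1)g^2\sigma^2\le(1-g)^2(1+\sigma^2),\tag{3}$$
then $(R,D,\Lambda)$ is achievable if and only if $R\ge R^*$ and $\Lambda\ge\Lambda^*$.

**Theorem 4.** In the symmetric network, let $M\ge6$, $g=1/2$ and $\phi=1/(2\nu)$. For all sufficiently large $\sigma^2$, some $(R,D(\phi),L)$ with finite $R$ and $L<L^*$ is achievable. Every such triple has $R>R^*$.

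**Remark 5.** For $M=2$, the conditions in Theorem 2 hold automatically. Together with the coding scheme below, it recovers the full asymmetric theorem of [1]. (The zero-rate leakages there should read $\beta^2$ and $\alpha^2$ in place of $\beta$ and $\alpha$.) For $M\ge3$ and $\phi>0$, the sum rate of the distributed protocol of [4] exceeds $MR^*$ by
$$\tfrac12\log(1+\phi/p)-\tfrac1{2N}\log(1+N\phi/p)>0 .$$

**Remark 6.** Since $\rho\le\tau$, condition (2) holds for each $M$ once $g$ is small enough, uniformly in $\sigma^2$ and $D$. Since $\rho\le1/(N\phi)$, it also holds for all large $M$ when $g\ne1$, $\sigma^2$ and $\phi>0$ are fixed. This is the regime studied in [4]. Condition (3) holds at every noise level if $g\le1/(1+\sqrt{M-1})$, and for every $g\neq1$ if the noise is small enough.

### B. The Posterior Given a Transcript

Fix a code and an index $m$, and write $\rho=\rho_m$. The indices $j,l$ now range over the other $N$ RTOs.

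*Product structure*: The probability of a transcript given the measurements is a product of factors in $[0,1]$, one for each RTO. Hence, given $\omega=(J,Y_m^n)$, the density of $(T^n,Y_{-m}^n)$ at $(x,y)$ is proportional to
$$\exp\Big(-\frac{|x|^2}{2\operatorname{var}(T|Y)}+\frac{x\cdot Y_m^n}{\nu_m}+\sum_j\frac{x\cdot y_j}{\nu_j}\Big)\prod_jf_j(y_j)e^{-|y_j|^2/(2\nu_j)},\tag{4}$$
with $0\le f_j\le1$.

Subtract from each variable its conditional mean given $\omega$, and drop the superscript $n$. This removes the $Y_m^n$ term from (4) and otherwise changes only the factors in the product. Let $V_j=(v_j/\nu_j)Y_j$, and let $\mu$ be the resulting centered law of $(T,V,X)$.

Let $\gamma$ be the law obtained in the same way with $U^n$ in place of $J$. Under $\gamma$ we can write
$$V_j=V_j(v_j),\qquad V_j(s)\equiv T+B_j(s),$$
where $T\sim\mathcal N(0,\rho I_n)$ and the $B_j$ are independent standard Brownian motions. Each of the $n$ coordinates of $V$ then has covariance $\Sigma=\operatorname{diag}(v_j)+\rho\mathbf1\mathbf1^{\mathsf T}$.

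The two laws have the same cross terms in (4) and the same conditional law of $(T,X)$ given $V$. Therefore
$$\frac{d\mu}{d\gamma}=\prod_jF_j(V_j).\tag{5}$$
We use (5) to extend $\mu$ to the Brownian paths and to any auxiliary independent noises.

By (4), $F_j(z)\le Ce^{|z|^2/(2v')}$ for some $v'>v_j$. For $0\le s<v_j$, the function $F_j^s(z)=\mathbb E_\gamma F_j(z+B_j(v_j-s))$ is thus smooth and positive, and its logarithm grows at most quadratically. Also, $\mu$ has Gaussian tails. These bounds justify the differentiations and integrations below.

*Notation*: Write $\langle W,W'\rangle=\mathbb E_\mu[W\cdot W']$ and $\|W\|^2=\langle W,W\rangle$. Let $\mathsf K(W)$ be the relative entropy of the $\mu$-law of $W$ with respect to its $\gamma$-law. Let $\mathsf K(W|W')$ be the conditional version, averaged under $\mu$. Variances and covariances are per coordinate and refer to $\gamma$.

*Standard inequalities*: Let $\pi$ have density $f$ with respect to $\gamma_s=\mathcal N(0,sI_n)$. We call $\nabla\log f$ its *score*. The mean of $\pi$ is $s\mathbb E_\pi\nabla\log f$, and the inequalities of Talagrand [10] and Gross [11] give
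$$s|\mathbb E_\pi\nabla\log f|^2\le\frac{\mathcal W_2^2(\pi,\gamma_s)}s\le2\,\mathrm{KL}(\pi\|\gamma_s)\le s\,\mathbb E_\pi|\nabla\log f|^2.\tag{6}$$
Here $\mathcal W_2$ is the quadratic Wasserstein distance. We also use two related facts:

- Convolving both $\pi$ and $\gamma_s$ with $\gamma_{s'}$ multiplies their relative entropy by at most $s/(s+s')$. This *entropy contraction* is the integrated form of Gross's inequality.
- Zero-mean functions of two standard Gaussian vectors with coordinatewise correlation $r\ge0$ have correlation at most $r$ in absolute value [12].

*Scores*: Define $u_j(s)=\nabla\log F_j^s(V_j(s))$ and
$$u_j=u_j(0)=\mathbb E_\mu[B_j(v_j)|T]/v_j .$$
Given $T$, the processes $u_j(\cdot)$ are independent $\mu$-martingales, and Föllmer's formula gives $2\mathsf K(V_j(s)|T)=\int_0^s\|u_j(s')\|^2ds'$ [13, Theorem 2 and Lemma 11]. Set
$$u=\sum_ju_j,\qquad S=\sum_j\|u_j\|^2,\qquad Q=\|u\|^2,$$
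$$\Delta(s)=\sum_j\|u_j(s)-u_j\|^2,\qquad\bar\Delta(s)=\frac1s\int_0^s\Delta(s')\,ds' .$$
The relative density of $(T,V(s))$ depends only on $V(s)$. Hence, for $0<s\le\min_jv_j$,
$$2\mathsf K(V(s))=2\mathsf K(T,V(s))\ge s\big(S+\bar\Delta(s)\big).\tag{7}$$

*Second moments*: Call $W$ a *probe* if it is a linear combination of the $V_j$ plus centered white Gaussian noise independent of $V$. Its laws under both $\mu$ and $\gamma$ are determined by its variance and its vector $r_W$ of covariances with $V$. By (1), the states are probes, with
$$r_{X_m}=\rho c_m\mathbf1,\qquad r_{X_j}=a_j\mathbf e_j+\rho k_j\mathbf1 .$$

Define
$$\Xi_{jl}=(\mathbb E_\mu-\mathbb E_\gamma)\big[(\Sigma^{-1}V)_j\cdot(\Sigma^{-1}V)_l\big],\qquad\chi=\mathbf1^{\mathsf T}\Xi\mathbf1 .$$
Conditioning on $V$ shows that $(\mathbb E_\mu-\mathbb E_\gamma)[W\cdot W']=r_W^{\mathsf T}\Xi r_{W'}$ for any two probes. The probe $B_j(v_j)/v_j$ has covariance vector $\mathbf e_j$. Conditional independence given $T$ therefore yields $\Xi_{jl}=\langle u_j,u_l\rangle$ for $j\ne l$, and so
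$$\Xi_{jj}=(\Xi\mathbf1)_j-\langle u_j,u-u_j\rangle,\qquad\operatorname{tr}\Xi=\chi+S-Q.\tag{8}$$

Taking $W=W'=X_m$ shows that the code's distortion is at least $D_m(\phi)+\rho^2c_m^2\mathbb E_\omega\chi/n$. Any sequence of codes achieving $D_m\le D_m(\phi)$ thus satisfies
$$\limsup\mathbb E_\omega\chi/n\le0.\tag{9}$$

Let $W$ be a nondegenerate vector of probes, jointly Gaussian under $\gamma$, and let $\Gamma_W$ be the covariance of $\mathbb E_\gamma[V|W]$. Put $\delta(W)=h_\gamma(W)-h_\mu(W)$, where $h$ is differential entropy. Expanding the Gaussian log-density gives
$$2\delta(W)=2\mathsf K(W)-\operatorname{tr}(\Gamma_W\Xi).\tag{10}$$
The code's leakages exceed $L_{jm}(\phi)$ and $\Lambda_m(\phi)$ by exactly $\mathbb E_\omega\delta(X_j)/n$ and $\mathbb E_\omega\delta(X_{-m})/n$, respectively.

The converses rest on two lemmas. The first combines the minimum-divergence property of product densities [14] with a transport argument in the spirit of [15]. A related gain from centering appears in [16].

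**Lemma 7.** Under $\gamma$, let $G_1,\dots,G_q$ be jointly Gaussian standard vectors with pairwise coordinatewise correlation $r\in(0,1)$. Suppose their relative density under $\mu$ is $\prod_i\Phi_i(G_i)$, where each $|\log\Phi_i|$ grows at most quadratically. Then
$$(1-r)\mathsf K(G)\le\sum_i\mathsf K(G_i).\tag{11}$$
If $q=2$ and both $\mu$-means vanish, then
$$\mathsf K(G)-\mathsf K(G_1)-\mathsf K(G_2)\le\frac{2r^2}{1-r^2}\big(\mathsf K(G_1)+\mathsf K(G_2)\big).\tag{12}$$

*Proof:* Let $z\mapsto z+\xi_i(z)$ be the optimal quadratic transport map from the $\gamma$-law of $G_i$ to its $\mu$-law, and write $\xi_i=\xi_i(G_i)$. By (6), $\mathbb E_\gamma|\xi_i|^2\le2\mathsf K(G_i)$.

Let $\pi$ be the $\gamma$-law of $G+\xi$. It has the same marginals as $\mu_G$, so the product form gives
$$\mathrm{KL}(\pi\|\gamma_G)=\mathrm{KL}(\pi\|\mu_G)+\mathsf K(G)\ge\mathsf K(G).$$

Let $\Omega=(1-r)I+r\mathbf1\mathbf1^{\mathsf T}$ and $A=\Omega^{-1}-I$. The log-density of $\gamma_G$ relative to the product of its marginals is a constant minus $\frac12\sum A_{ii'}z_i\cdot z_{i'}$. By data processing, the divergence of $\pi$ from the product of its marginals is at most that of $\gamma_G$ from the product of its marginals. Consequently
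$$\mathrm{KL}(\pi\|\gamma_G)\le\sum_i\mathsf K(G_i)+\sum_i\mathbb E_\gamma[\xi_i\cdot(AG)_i]+\frac12\sum_{i,i'}A_{ii'}\mathbb E_\gamma[\xi_i\cdot\xi_{i'}].$$
Since $(A\Omega)_{ii}=0$, the vector $(AG)_i$ is independent of $G_i$, and the middle sum vanishes. Now $A\preceq\frac r{1-r}I$ gives (11).

In the centered case with $q=2$, the $\xi_i$ have mean zero, so
$$|\mathbb E_\gamma[\xi_1\cdot\xi_2]|\le\tfrac r2\mathbb E_\gamma(|\xi_1|^2+|\xi_2|^2).$$
Substituting $A_{11}=A_{22}=r^2/(1-r^2)$ and $A_{12}=-r/(1-r^2)$ gives (12). ∎

The second lemma limits cancellation among the $u_j$. By (8) and (10), such cancellation is what could conceal individual measurements.

**Lemma 8.** For $0<s\le\min_jv_j$,
$$Q+\bar\Delta(s)\ge\frac1{32}\Big(\frac s{s+N\rho}\Big)^3S .$$

*Proof:* It suffices to prove, for $s<\min_jv_j$, that
$$Q+\Delta(s)\ge\frac18\Big(\frac s{s+N\rho}\Big)^3S.\tag{13}$$
Indeed, $\frac{s'}{s'+N\rho}\ge\frac{s'}{s+N\rho}$ for $s'\le s$, so averaging (13) gives the claim. Rescale space so that $\rho+s/N=1$, and put $r=\rho$. Then $1-r=s/(s+N\rho)$.

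Averaging over random signs shows that there is a partition $\mathcal A_1,\mathcal A_2$ of the indices with
$$\Big\|\sum_{j\in\mathcal A_1}u_j-\sum_{j\in\mathcal A_2}u_j\Big\|^2\ge S.$$
Let $G_i$ be $T+\frac1N\sum_{j\in\mathcal A_i}B_j(s)$ plus independent Gaussian noise that brings the variance of $G_i-T$ to $s/N$.

Under $\gamma$, the two families $(V_j(s)-G_i)_{j\in\mathcal A_i}$ are independent of each other and of $(T,G_1,G_2)$, because all the relevant covariances vanish. Averaging (5) over them shows that $(T,G_1,G_2)$ has relative density $\Phi_1(G_1)\Phi_2(G_2)$, with $\Phi_i$ as in Lemma 7. Moreover,
$$\psi_i\equiv\nabla\log\Phi_i(G_i)=\mathbb E_\mu\Big[\sum_{j\in\mathcal A_i}u_j(s)\,\Big|\,T,G_1,G_2\Big],\qquad \mathbb E_\mu[\psi_i|T]=\sum_{j\in\mathcal A_i}u_j .$$
Put $x=\|\psi_1\|^2+\|\psi_2\|^2$ and $y=\|\psi_1+\psi_2\|^2$. Jensen's inequality gives
$$x\ge S/2,\qquad Q\le y\le\Big\|\sum_ju_j(s)\Big\|^2=Q+\Delta(s).\tag{14}$$

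The $G_i$ are probes and $V$ is centered, so (12) applies. They are independent given $T$ under both laws, and $\mathsf K(G)=\mathsf K(T,G)$. By the chain rule, the left side of (12) equals
$$\mathsf K(T|G_1)+\mathsf K(T|G_2)-\mathsf K(T).$$
Let $\bar\psi_2=\mathbb E_\mu[\psi_2|G_1]$ and $\bar\psi_1=\mathbb E_\mu[\psi_1|G_2]$. We apply (6) three times.

1. The score of $T$ is $u$, so $2\mathsf K(T)\le rQ\le ry$.

2. Given $G_1$, the variable $T$ has $\gamma$-variance $r(1-r)$ and mean score $\bar\psi_2$. Also $\|\bar\psi_2\|^2\ge-2\langle\psi_1,\psi_2\rangle-\|\psi_1\|^2$. Adding the symmetric statement gives
$$2\mathsf K(T|G_1)+2\mathsf K(T|G_2)\ge r(1-r)(x-2y).$$

3. The score of $G_1$ is $\psi_1+r\bar\psi_2=\mathbb E_\mu[\psi_1+r\psi_2|G_1]$, and similarly for $G_2$. Hence
$$2\mathsf K(G_1)+2\mathsf K(G_2)\le\|\psi_1+r\psi_2\|^2+\|\psi_2+r\psi_1\|^2=(1-r)^2x+2ry .$$

Insert these bounds in (12) and multiply by $2(1-r^2)/r$. The result is
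$$(1-r)^3x\le\big((3-2r)(1-r^2)+4r^2\big)y\le4y .$$
With (14), this proves (13). ∎

### C. Proofs of the Theorems

*Lower bound on the rates (Theorem 2(a))*: Let $v_j=v$. Given $Y_m^n$ and the earlier messages, a message from RTO $m$ carries no information about $Y^n$. The chain rule therefore gives, for each code,
$$n\sum_{j\ne m}R_j\ge I(Y^n;J|Y_m^n)=nI(Y;U|Y_m)+\mathbb E_\omega\delta(V).$$
By (8) and (10), with $\Gamma_V=\Sigma$,
$$2\delta(V)=\mathcal E-(v+\rho)\chi,\qquad\mathcal E\equiv2\mathsf K(V)-v(S-Q).$$
By (7) and Lemma 8, $\mathcal E\ge v(Q+\bar\Delta(v))\ge\epsilon_0vS$, where $\epsilon_0>0$ does not depend on the code or on $\omega$. It follows that
$$2\mathsf K(V)\le\mathcal E+vS\le(1+1/\epsilon_0)\mathcal E .$$
Since $\mathcal E\ge0$, the rate bound follows from (9).

If equality holds, then $\mathbb E_\omega\mathcal E/n\to0$, and hence $\mathbb E_\omega\mathsf K(V)/n\to0$. Let $W$ be $X_j$ or $X_{-m}$, of total dimension $nd$. After whitening, its mean square per coordinate under $\mu$ is $z=1+\operatorname{tr}(\Gamma_W\Xi)/(nd)$. Data processing and the maximum-entropy property of the Gaussian give
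$$2\mathsf K(V)\ge2\mathsf K(W)\ge nd(z-1-\log z).$$
By Jensen's inequality, $\mathbb E_\omega z\to1$. Then (10) gives $\mathbb E_\omega\delta(W)/n\to0$, which is the claimed convergence of the leakages.

*Lower bound on individual leakage (Theorem 2(b))*: If $M=2$, then $\Xi=\chi$ and $\Gamma_{X_j}\ge0$ are scalars, and (9) and (10) suffice.

Let $M\ge3$. Scale all measurements by a common factor so that $t=1$. Then $\rho=\eta\equiv\eta_m$ and $v_j>a_j^2\ge1$. Define
$$\kappa_j=k_j/a_j,\qquad\theta_j=\eta\kappa_j,\qquad\zeta=\eta(1+N\eta),\qquad\lambda=1-25\zeta .$$
Since $a_j^2\phi_j<1$, the definition of $t$ gives $|\kappa_j|\le1$. By (2), $\eta\le\zeta\le1/3000$ and $\lambda\ge119/120$.

*Step 1: Reduction.* The probe $W_j=B_j(1)+\kappa_jT$ has the same covariance vector $\mathbf e_j+\theta_j\mathbf1$ as $X_j/a_j$. Its variance is at least $1$, while that of $X_j/a_j$ is $P_{jm}/a_j^2\le1$. Under both laws, $W_j$ is therefore distributed as $X_j/a_j$ plus independent Gaussian noise. Entropy contraction gives
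$$\mathsf K(W_j)\le(P_{jm}/a_j^2)\,\mathsf K(X_j).$$
By (8),
$$(\mathbf e_j+\theta_j\mathbf1)^{\mathsf T}\Xi(\mathbf e_j+\theta_j\mathbf1)=(1+2\theta_j)(\Xi\mathbf1)_j-\langle u_j,u-u_j\rangle+\theta_j^2\chi .$$
Substituting in (10), we obtain
$$2\sum_jw_j\delta(X_j)\ge\mathcal F-\Big(1+\sum_j\frac{\theta_j^2}{1+2\theta_j}\Big)\chi,$$
where
$$\mathcal F\equiv\sum_j\frac{2\mathsf K(W_j)+\langle u_j,u-u_j\rangle}{1+2\theta_j}.$$
In view of (9), it remains to prove $\mathcal F\ge0$.

*Step 2: Comparison of $W_j$ with $V_j(\lambda)$.* Put $\eta'=\eta/(1+\eta)$ and $T'=T-\eta'V_j(1)$. Under $\gamma$, $T'$ is independent of $V_j(1)$ and has variance $\eta'$. Under $\mu$, its conditional score given $V_j(1)$ is $u-u_j$. Applying (6) conditionally, we can couple $T'$ with an $\mathcal N(0,\eta'I_n)$ vector $T''$, independent of $V_j(1)$, such that
$$\|T'-T''\|\le\eta\|u-u_j\|.\tag{15}$$

Direct substitution shows that $W_j$ is a nonzero multiple of $V_j(1)+d_1T'$. The Brownian bridge decomposition shows that $V_j(\lambda)$ is a nonzero multiple of $V_j(1)+d_2T'+\Theta$. Here
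$$d_1=\frac{(\kappa_j-1)(1+\eta)}{1+\theta_j},\qquad d_2=\frac{(1-\lambda)(1+\eta)}{\lambda+\eta},$$
so $|d_1|\le2.01$ and $|d_2|\le0.01$. Under both laws, $\Theta$ is Gaussian noise independent of $(T,V_j(1))$, with variance at least $\lambda(1-\lambda)\ge24.7\zeta$.

Split $\Theta=\Theta_1+\Theta_0$ into independent Gaussian parts, where $\Theta_1$ has variance $d_1^2\eta'\le4.1\zeta$. Then $\Theta_0$ has variance at least $20\zeta$. Let $\Theta_2$ be independent Gaussian noise of variance $d_2^2\eta'$, and set
$$O_1=V_j(1)+d_1T'+\Theta_2,\qquad O_2=V_j(1)+d_2T'+\Theta_1 .$$
These have the same law under $\gamma$. Under $\mu$, their laws agree once $T'$ is replaced by $T''$. By (15), the squared Wasserstein distance between their $\mu$-laws is at most $5\eta^2\|u-u_j\|^2$.

We now use the shifted chain rule, as in [17]. Couple the two $\mu$-laws optimally, with $\Theta_0$ independent of the pair. Compare $(O_1,O_2+\Theta_0)$ with $(O,O+\Theta_0)$, where $O$ has the common $\gamma$-law. Data processing, the chain rule and convexity give
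$$2\mathsf K(V_j(\lambda))\le2\mathsf K(O_1)+\frac{5\eta^2\|u-u_j\|^2}{20\zeta}\le2\mathsf K(W_j)+\frac{\eta^2}{4\zeta}\|u-u_j\|^2.\tag{16}$$

*Step 3: Summation.* Write $\bar\Delta=\bar\Delta(\lambda)$. The $V_j(\lambda)$ have correlation $\eta/(\lambda+\eta)$ and relative density $\prod_jF_j^\lambda$. By (11) and (7),
$$\sum_j2\mathsf K(V_j(\lambda))\ge\frac{\lambda^2}{\lambda+\eta}(S+\bar\Delta)\ge(1-26\zeta)(S+\bar\Delta).$$
We also have $\sum_j\|u-u_j\|^2\le NQ+S$, $N\eta^2\le\zeta$ and $(1+2\theta_j)^{-1}\ge1-2\zeta$. Thus (16) implies
$$\sum_j\frac{2\mathsf K(W_j)}{1+2\theta_j}\ge(1-28\zeta)(S+\bar\Delta)-\frac Q4-\frac{\zeta S}4 .$$
Next, $|(1+2\theta_j)^{-1}-1|\le3\eta$, so
$$\sum_j\frac{\langle u_j,u-u_j\rangle}{1+2\theta_j}\ge Q-S-3\eta S-3\eta\sqrt{NSQ}\ge\frac34Q-(1+9\zeta)S .$$
The last step uses $3\eta\sqrt{NSQ}\le Q/4+9N\eta^2S$. Adding the two bounds and applying Lemma 8 gives
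$$\mathcal F\ge\frac12(Q+\bar\Delta)-38\zeta S\ge\frac S{(1+N\eta)^3}\Big(\frac{\lambda^3}{64}-38\eta(1+N\eta)^4\Big).$$
This is nonnegative by (2), because $\lambda^3/64>0.015>38/3000$. Theorem 2 is proved. ∎

In the symmetric network, $I(Y;U|Y_m)=NR^*$ and the weights $w_j$ are equal. Theorem 2 therefore supplies the converses in Theorem 3(a) and (b).

*Lower bound on joint leakage (Theorem 3(c))*: The case $M=2$ is already covered, so let $N\ge2$. By symmetry, $\Gamma\equiv\Gamma_{X_{-m}}=\alpha I+\beta\mathbf1\mathbf1^{\mathsf T}$, with $\alpha\ge0$ and $\alpha+\beta\ge0$. In the original model,
$$\operatorname{cov}(Y_{-m}|X_{-m},Y_m)=\sigma^2I+\frac{g^2\sigma^2}{1+\sigma^2}\mathbf1\mathbf1^{\mathsf T}.$$
Condition (3) says that this matrix is at most $\nu I=\operatorname{cov}(Y_{-m}|T,Y_m)$. Conditioning also on $U$ adds the same matrix to both inverses and preserves the order. After rescaling, we obtain $\Sigma-\Gamma\preceq vI$. Hence
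$$0\preceq\Gamma'\equiv\Gamma-\rho\mathbf1\mathbf1^{\mathsf T}\preceq vI .$$

Let $B'$ be $\Gamma'B(v)/v$ plus independent Gaussian noise of covariance $\Gamma'-\Gamma'^2/v$, and put $W'=T\mathbf1+B'$. The covariance of $W'$ and its cross-covariance with $V$ both equal $\Gamma$. The same is true of $\mathbb E_\gamma[V|X_{-m}]$, so $\mathsf K(X_{-m})\ge\mathsf K(W')$.

Under $\gamma$, $V-W'$ is independent of $(T,W')$, so $\mathsf K(W')=\mathsf K(T,W')\ge\mathsf K(B'|T)$. Moreover, $\mathbb E_\mu[B'_j|T]=\sum_l\Gamma'_{jl}u_l$. The mean bound in (6), applied after whitening on the range of $\Gamma'$, gives
$$2\mathsf K(X_{-m})\ge\sum_{j,l}\Gamma'_{jl}\langle u_j,u_l\rangle\ge\alpha(S-Q/N)\ge\alpha(S-Q).$$
Here we used $\Gamma'\succeq\alpha(I-\mathbf1\mathbf1^{\mathsf T}/N)$. By (8) and (10), $2\delta(X_{-m})\ge-(\alpha+\beta)\chi$. Now (9) gives $\Lambda\ge\Lambda^*$.

*Achievability (Theorem 3)*: We use the Berger-Tung bound with decoder side information [18], extended to Gaussian sources by the usual quantization argument [19]. With independent random quantization and binning, RTO $m$ attains $D_m(\phi)$ provided that
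$$\sum_{j\in\mathcal A}R_j>I(Y_{\mathcal A};U_{\mathcal A}|U_{\mathcal A^c},Y_m)$$
for every nonempty $\mathcal A$ not containing $m$. The encoders do not depend on $m$, so by the union bound one code serves all decoders. For $M=2$, these are the two Wyner-Ziv rates.

In the symmetric network, with $|\mathcal A|=i$, the right side equals
$$\frac i2\log\frac1{1-\nu\phi}+\frac12\log\frac{p+N\phi}{p+(N-i)\phi}.$$
This function is convex in $i$, vanishes at $i=0$, and equals $NR^*$ at $i=N$. It is therefore at most $iR^*$. Letting the common rate decrease to $R^*$ produces a sequence of one-round codes achieving $(R^*,D)$. By Theorem 2(a), their leakages converge to $L^*$ and $\Lambda^*$. The same argument gives the leakages in the asymmetric case $M=2$. Theorem 3 is proved. ∎

*Trading rate for privacy (Theorem 4)*: Here $\tau=(M+2)/4$, and the gain from $X_j$ to $Y_l$ is $H_{lj}=1$ if $l=j$ and $1/2$ otherwise. Take test channels $\phi_l=x_l/\nu$. Let $x^{(m)}$ be $x$ with its $m$th entry replaced by $1$, and define
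$$A_{jm}=\sum_{l=1}^Mx_l^{(m)}H_{lj}^2,\qquad E_{jm}=\sum_{l=1}^Mx_l^{(m)}H_{lj}.$$
As $\nu\to\infty$, the matrix inversion lemma gives, uniformly in $x\in[0,1)^M$,
$$\begin{aligned}
1-D_m&=\nu^{-1}A_{mm}-\nu^{-2}\tau E_{mm}^2+O(\nu^{-3}),\\
2L_{jm}&=\nu^{-1}A_{jm}+\nu^{-2}\big(\tfrac12A_{jm}^2-\tau E_{jm}^2\big)+O(\nu^{-3}).
\end{aligned}$$

The choice $x_l=1/2$ gives $D(\phi)$ and $L^*$. Fix $\epsilon\in[-\frac14,\frac14]^M$ with sum zero and mean square $s>0$. Time-share equally among all permutations of $x_l=\frac12+\epsilon_l+z/\nu$, where $z$ is a constant.

The perturbation $\epsilon$ changes $A_{mm},E_{mm},A_{jm},E_{jm}$ by
$$-\epsilon_m/4,\qquad-\epsilon_m/2,\qquad(3\epsilon_j-\epsilon_m)/4,\qquad(\epsilon_j-\epsilon_m)/2,$$
respectively. Over permutations, $\epsilon_j$ averages to $0$ and $\epsilon_j\epsilon_m$ averages to $-s/N$. Up to $O(\nu^{-3})$, the distortion therefore changes by $\nu^{-2}(\tau s-Nz)/4$, and twice the leakage changes by
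$$\nu^{-2}\Big(\frac{(5N+3)s}{16N}-\frac{\tau(N+1)s}{2N}+\frac{(N+3)z}4\Big).$$
At $z=\tau s/N$, the bracket equals $s(2+5M-M^2)/(16N)$, which is negative for $M\ge6$.

For slightly larger $z$ and all large $\nu$, both distortion and leakage thus decrease strictly. Sufficiently fine quantization of the $U_l$ preserves both inequalities at a finite rate. By Theorem 3(a), every achievable triple with $L<L^*$ has $R>R^*$. ∎

### D. Illustration

Take $M=5$, $g=1/4$ and $\sigma^2=7/16$. Then $\nu=1$, $\tau=11/16$, $D_{\min}\approx0.370$ and $D_{\max}\approx0.407$. Condition (3) holds, so the joint-leakage region is determined at every distortion in this range.

For $\phi=1/2$ we have $D\approx0.380$, and the region is $R\ge R^*\approx0.421$, $\Lambda\ge\Lambda^*\approx1.013$, in nats per sample. The protocol of [4] uses an average rate of about $0.425$. The individual leakage at rate $R^*$ is $L^*\approx0.233$. Condition (2) fails in this example, so our results do not decide whether more rate could lower that value.

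## IV. Concluding Remarks

For symmetric networks with equal requirements, one round of Gaussian quantization and binning attains the minimum rate, and this rate fixes the leakage. The same scheme minimizes individual leakage at every rate under (2), and joint leakage under (3). Theorem 4 shows that larger networks can have a tradeoff between rate and privacy that is absent for two RTOs.

The constant in (2) is conservative and has not been optimized. The exact boundary between the two behaviors remains open, as do the full region for unequal requirements and the case of a general gain matrix.

## References

[1] L. Sankar, S. Kar, R. Tandon and H. V. Poor, "Competitive privacy in the smart grid: An information-theoretic approach," *Proc. IEEE SmartGridComm*, 2011; arXiv:1108.2237.

[2] E. V. Belmega, L. Sankar and H. V. Poor, "Enabling data exchange in interactive state estimation under privacy constraints," arXiv:1411.2498.

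[3] B. Moraffah and L. Sankar, "Privacy-guaranteed two-agent interactions using information-theoretic mechanisms," arXiv:1610.00663.

[4] L. Sankar and H. V. Poor, "Distributed estimation in multi-agent networks," arXiv:1207.2092.

[5] Y. Oohama, "The rate-distortion function for the quadratic Gaussian CEO problem," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[6] V. Prabhakaran, K. Ramchandran and D. Tse, "On the role of interaction between sensors in the CEO problem," *Proc. Allerton Conf.*, 2004.

[7] A. B. Wagner, S. Tavildar and P. Viswanath, "Rate region of the quadratic Gaussian two-encoder source-coding problem," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[8] F. Naghibi, S. Salimi and M. Skoglund, "The CEO problem with secrecy constraints," arXiv:1502.03358.

[9] V. Yachongka, H. Yagi and H. Ochiai, "Outer bounds on the CEO problem with privacy constraints," arXiv:2301.12526.

[10] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

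[11] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, 1975.

[12] H. Gebelein, "Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung," *Z. Angew. Math. Mech.*, vol. 21, 1941.

[13] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013; arXiv:1006.3028.

[14] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Ann. Probab.*, vol. 3, 1975.

[15] F. Barthe, "On a reverse form of the Brascamp-Lieb inequality," *Invent. Math.*, vol. 134, 1998.

[16] M. Fathi, "A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure," *Electron. Commun. Probab.*, vol. 23, 2018.

[17] J. M. Altschuler and S. Chewi, "Shifted composition I: Harnack and reverse transport inequalities," arXiv:2311.14520.

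[18] M. Gastpar, "The Wyner-Ziv problem with multiple sources," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[19] A. D. Wyner, "The rate-distortion function for source coding with side information at the decoder II: General sources," *Inform. Control*, vol. 38, 1978.
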